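\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\app}{\mathcal{A}}
\newcommand{\cls}{\mathcal{P}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\nH}[1]{\lVert #1\rVert_{\rkhs}}

\title{The price of a heavy tailed target in SVM quantile regression on extreme covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

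\begin{document}
\maketitle

\begin{abstract}
Leroux, Dombry and Sabourin showed that a Support Vector Machine (SVM) trained on the angles of the $k$ largest covariates learns conditional quantiles with excess risk $k^{-\beta/(1+\beta)}$, plus a threshold bias, whatever the tails of the target. Here $\beta$ is the approximation exponent. We determine how far this rate can be improved.

Although the pinball loss is Lipschitz, the answer depends on the tails of the target. If the target has a weak moment of order $s$ and the threshold bias decays with exponent $\rho$, the minimax rate for the Gaussian kernel and a sample of size $n$ is $n^{-a+o(1)}$, where
\[
\frac1a=2+(2-s)_+\min\Big\{\mu,\frac1{(s-1)_+}\Big\}+\frac{1+\mu}{\rho},\qquad \mu=\frac{1-\beta}{2\beta}.
\]
Without moments and without bias, the exponent $\beta/(1+\beta)$ is therefore optimal. For $\beta<1$, every fraction of a moment improves it, up to exactly $s=2$. In an explicit range of $s$, the lower bound holds for every kernel of rank at least three, and under an entropy condition the unmodified SVM attains it up to a constant.

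We also construct a single distribution, with quantile function in $[0,1]$, on which the SVM keeps this slow exponent even when its penalty and its bandwidth are tuned by an oracle. On the same distribution, a clipped loss gives the rate $k^{-1/2}$ up to logarithms.
\end{abstract}

\section{Introduction}

Consider a random pair $(X,Y)$ in $\R^d\times\R$, where $X$ is regularly varying. We wish to predict a conditional quantile of $Y$ for values of $X$ larger than any in the sample. A natural strategy is to keep the $k$ observations with the largest norms and to regress their targets on their angles $X/\|X\|$.

\citet{LDS} carry out this regression with an SVM and a modified pinball loss. They bound the excess risk by the sum of a threshold bias, an approximation error $\app(\lambda)$ and a variance term of order $1/(\lambda k)$, where $\lambda$ is the penalty. When $\app(\lambda)\lesssim\lambda^\beta$, the last two terms balance at $k^{-\beta/(1+\beta)}$. Their result requires nothing of the tails of $Y$. To achieve this they avoid localization arguments, which usually need a light tailed target, and rely on stability.

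Stability does not see the capacity of the kernel, so the rate is the same for the Gaussian kernel as for the roughest one. For a bounded target, the Gaussian kernel is known to do much better. The gap could be an artifact of the proof. It is tempting to think so, since the pinball loss reacts only to the signs of the residuals. We show that the gap is real, and we compute how it closes as moments are added.

\paragraph{Related works}
Learning on extreme covariates was developed for classification by \citet{JCS} and for least squares by \citet{CHS}; see \citet{EGS} for a review. The guarantees of \citet{JCS}, \citet{CHS} and \citet{LDS} are upper bounds.

Outside the extreme setting, \citet{CVS} used shifted losses to prove that SVMs are consistent without moments, and bounds of order $1/(\lambda k)$ for strongly convex objectives appear in \citet{SSS}. Rates that depend on the capacity of the kernel were obtained for the pinball loss by \citet{SC11}, who clip the SVM, and by \citet{CZ}, who do not. Both assume a bounded target. Other analyses dispense with moments, but require the risk to be curved around its minimizer \citep{CLL,WF}. \citet{Koh} showed that without moments or a condition of this kind, convergence of the shifted risk does not imply convergence in $L^1$.

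The result closest in spirit to ours concerns least squares. \citet{HW} found that its rate is the worse of an entropy term and a moment term; see also \citet{MMMG} for kernel ridge regression. There the noise multiplies the empirical process, so its moments are expected to matter. For a Lipschitz loss there is no such multiplier, and the mechanism is different.

\paragraph{Purpose and contributions}
We keep the framework of \citet{LDS}, with no curvature assumption, and measure the tails of the target by an exponent $s\geq0$ such that $\PP(|Y|>u)\lesssim u^{-s}$ in the extreme region. Their setting is the case $s=0$. We prove three results.
\begin{enumerate}
\item \emph{A sharper bound for the same algorithm} (Theorem~\ref{thm:oracle}). The leading variance term becomes $(k\lambda^{1-s/2})^{-2/(2+s)}$, and the threshold bias enters through its square. When a missing component is predicted on the unit Pareto scale, $s=1$ comes for free. The exponent in $k$ then rises from $\beta/(1+\beta)$ to $2\beta/(1+3\beta)$.
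\item \emph{Matching lower bounds for all learning rules} (Theorems~\ref{thm:minimax} and~\ref{thm:gauss}). They give the exact order of the minimax risk in the heavy tailed range. For the Gaussian kernel they give the minimax exponent for all values of the parameters.
\item \emph{A fixed distribution on which the SVM is slow} (Theorem~\ref{thm:fixed}). Its quantile function is bounded. The SVM loses a power of $k$ against another estimator, for every penalty and every Gaussian bandwidth below an arbitrary fixed bound.
\end{enumerate}
The following table gives the exponents of $n^{-1}$ for the Gaussian kernel and $\beta=1/3$.
\begin{center}
\begin{tabular}{l|c|ccc}
 & from the bound of & \multicolumn{3}{c}{minimax}\\
 & \citet{LDS} & $s=0$ & $s=1$ & $s\geq2$\\ \hline
no threshold bias & $1/4$ & $1/4$ & $1/3$ & $1/2$\\
bias exponent $\rho=1$ & $1/8$ & $1/6$ & $1/5$ & $1/4$
\end{tabular}
\end{center}

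Section~\ref{sec:framework} sets out the assumptions and the algorithms. Section~\ref{sec:stats} contains the upper bounds and the minimax rates, and Section~\ref{sec:fixed} the fixed distribution. The proofs are in the Appendix.

\section{Framework}\label{sec:framework}

Fix $d\geq2$ and $\tau\in(0,1)$, and set $\tau_0=\min(\tau,1-\tau)$. Let $\|\cdot\|$ be a norm on $\R^d$ with unit sphere $\sphere$, and let $\theta(x)=x/\|x\|$. The Euclidean norm is written $|\cdot|$. We identify a function $h$ on $\sphere$ with the predictor $h\circ\theta$, and write $\|h\|_\infty=\sup_{\sphere}|h|$. For $M\in[0,\infty]$, the projection of $z\in\R$ on $[-M,M]$ is $[z]_M$.

The kernel $K$ is continuous on $\R^d\times\R^d$, with $K(x,x)\leq1$ and reproducing kernel Hilbert space $\rkhs$. Thus $\|h\|_\infty\leq\nH h$. The Gaussian kernel of bandwidth $\sigma$ is $K_\sigma(x,x')=\exp(-|x-x'|^2/\sigma^2)$.

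\subsection{Quantile regression on extreme covariates}

The pinball loss and its modified version are
\[
\ell_\tau(y,z)=\max\{\tau(y-z),(1-\tau)(z-y)\},\qquad \ell(y,z)=\ell_\tau(y,z)-\ell_\tau(y,0).
\]
Both are convex and $1$-Lipschitz in $z$. If $F_x$ is the distribution function of $Y$ given $X=x$, then
\begin{equation}\label{eq:inner}
C_x(z):=\EE[\ell(Y,z)\mid X=x]=\int_0^z(F_x(u)-\tau)\,du.
\end{equation}
This is minimal at the conditional quantile $q(x)=\inf\{u:F_x(u)\geq\tau\}$.

Write $\PP_t$ and $\EE_t$ for probability and expectation given $\|X\|\geq t$, and set
\[
\risk_t(f)=\EE_t\,\ell(Y,f(X)),\qquad \risk_\infty(f)=\limsup_{t\to\infty}\risk_t(f).
\]
Their infima over integrable predictors are $\risk_t^*=\EE_tC_X(q(X))$ and $\risk_\infty^*$. We study the excess asymptotic risk
\[
\exc(f)=\risk_\infty(f)-\risk_\infty^*,
\]
with $\exc(f)=\infty$ if $f(X)$ is not integrable. The following assumption is in force throughout. Apart from the continuity of the law of $\|X\|$, it restates Assumptions 1 and 2 of \citet{LDS}.

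\begin{assumption}[Extreme covariate setting]\label{as:rv}
The law of $\|X\|$ is continuous. Under $\PP_t$, the triple $(\|X\|/t,\theta(X),Y)$ converges in distribution as $t\to\infty$ to $(W,\Theta,Y_\infty)$, where $W$ is a Pareto variable independent of $(\Theta,Y_\infty)$. The conditional $\tau$-quantile of $Y_\infty$ given $\Theta$ has a continuous version $q_\infty:\sphere\to\R$, and $\EE_t|q(X)-q_\infty(\theta(X))|\to0$.
\end{assumption}

By Theorem 2.1 of \citet{LDS}, we then have $\risk_t(h)\to\EE\,\ell(Y_\infty,h(\Theta))$ for every continuous $h$ on $\sphere$, and $\risk_t^*\to\risk_\infty^*=\risk_\infty(q_\infty)$.

\subsection{Quantitative assumptions}

Fix a constant $c_0\geq2$. The first condition is Assumption 5 of \citet{LDS}.

\begin{assumption}[Approximation error]\label{as:app}
For some $\beta\in(0,1]$ and all $\lambda>0$,
\[
\app(\lambda):=\min_{h\in\rkhs}\big\{\exc(h)+\lambda\nH h^2\big\}\leq c_0\lambda^\beta.
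\]
\end{assumption}

It is convenient to work with $\mu=(1-\beta)/(2\beta)$, so that $1/\beta=1+2\mu$. Taking $\lambda=\varepsilon^{1+2\mu}$ shows that an excess risk of order $\varepsilon$ is reached with a norm of order $\varepsilon^{-\mu}$.

\begin{assumption}[Tail of the target]\label{as:tail}
For some $s\geq0$ and all $t,u>0$, we have $\PP_t(|Y|>u)\leq c_0u^{-s}$.
\end{assumption}

This condition is void for $s=0$, and it becomes stronger as $s$ grows. To measure the threshold bias, set
\[
b(t)=\max\Big\{|\risk_t^*-\risk_\infty^*|,\ \sup_{h\in\rkhs,\ 0<M\leq\infty}\frac{|\risk_t([h]_M)-\risk_\infty([h]_M)|}{1+\nH h}\Big\}.
\]
For the Gaussian kernel, the supremum is at most a constant times the bounded Lipschitz distance between the law of $(\theta(X),Y)$ under $\PP_t$ and its limit.

\begin{assumption}[Second order condition]\label{as:bias}
For some $\rho\in(0,\infty]$ and all $t>0$, we have $b(t)\leq c_0\,\PP(\|X\|\geq t)^\rho$. For $\rho=\infty$ this means $b\equiv0$.
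\end{assumption}

We denote by $\cls(\beta,s,\rho)$ the set of distributions that satisfy Assumptions~\ref{as:rv}--\ref{as:bias}. The last condition concerns the kernel and is used only for upper bounds.

\begin{assumption}[Entropy]\label{as:ent}
For some $p\in(0,1)$, $c_K>0$ and all $\eta\in(0,1]$, the unit ball of $\rkhs$ can be covered by $\exp(c_K\eta^{-2p})$ balls of radius $\eta$ for $\|\cdot\|_\infty$.
\end{assumption}

\subsection{Examples}

\begin{example}[Kernels]\label{ex:kernels}
For the Gaussian kernel, the logarithm of the covering number is $O((\log(1/\eta))^{d+1})$ as $\eta\to0$ \citep{Kuhn}. Assumption~\ref{as:ent} thus holds for every $p$. For a Sobolev space of order $m>d/2$ on $\R^d$, it holds with $p=d/(2m)$ \citep{ET}.
\end{example}

\begin{example}[Missing component on the Pareto scale]\label{ex:missing}
In their case study, \citet{LDS} bring a vector $(X,Z)$ to unit Pareto margins and predict $Y=Z/\|X\|$, with the maximum norm. Suppose that the margins are exactly unit Pareto. Then $\|X\|\geq1$, and for $t\geq1$,
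\[
\PP_t(Y>u)\leq\frac{\PP(Z>ut)}{\PP(X_1\geq t)}\leq\frac1u,
\]
where $X_1$ is the first coordinate of $X$. So Assumption~\ref{as:tail} holds with $s=1$, whatever the dependence structure.
\end{example}

\subsection{Algorithms and minimax risk}

Given $n$ independent copies of $(X,Y)$ and $1\leq k<n$, let $(X_{(i)},Y_{(i)})_{i\leq k}$ be those with the largest covariate norms. Set
\[
\widehat\risk_k(h)=\frac1k\sum_{i=1}^k\ell\big(Y_{(i)},h(\theta(X_{(i)}))\big),\qquad
b_k=\sup\{b(t):\PP(\|X\|\geq t)\leq2k/n\}.
\]
The \emph{SVM} is Algorithm 2 of \citet{LDS}. It returns the minimizer $\hh_{\lambda,k}$ of $\widehat\risk_k(h)+\lambda\nH h^2$ over $\rkhs$.

We compare it with a \emph{clipped loss estimator}, which has two parameters $R,M\geq1$. Let $\net$ be a smallest subset of the ball $\{\nH h\leq R\}$ that approximates this ball to within $1/k$ for $\|\cdot\|_\infty$. The estimator $\widetilde f$ minimizes $\widehat\risk_k$ over $\{[h]_M:h\in\net\}$. This problem is not convex, and $\widetilde f$ serves only as a theoretical benchmark.

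The minimax risk is
\[
V_n(\beta,s,\rho)=\inf_{\widehat f}\ \inf\Big\{v>0:\sup_{P\in\cls(\beta,s,\rho)}P^{\otimes n}\big(\exc(\widehat f)>v\big)\leq\tfrac15\Big\}.
\]
The first infimum is over all learning rules. They may use the whole sample, and their output need not be angular.

\section{Statistical guarantees}\label{sec:stats}

Constants denoted by $c$ or $C$ may depend on $\tau$, $c_0$, the norm, the kernel and the exponents $\beta,s,\rho,p$. They depend on nothing else.

\subsection{A variance bound}

The tail of the target enters through the following lemma. Write $\exc_t(f)=\risk_t(f)-\risk_t^*$.

\begin{lemma}\label{lem:var}
Let Assumption~\ref{as:tail} hold with $s<2$. For all $t>0$ and all bounded measurable $f,f'$ with $|f-f'|\leq\eta$,
\[
\EE_t(f(X)-f'(X))^2\leq C\big\{\eta^{2-s}+\eta\,(\exc_t(f)+\exc_t(f'))\big\}.
\]
\end{lemma}

A predictor with a small excess risk can be of size $\eta$ only where $Y$ is itself likely to be of size $\eta$. Such directions have probability of order at most $\eta^{-s}$. This is the gain over the trivial bound $\eta^2$.

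\subsection{Upper bounds}

\begin{theorem}[Oracle inequality for the SVM]\label{thm:oracle}
Let Assumptions~\ref{as:tail} and~\ref{as:ent} hold with $s<2(1-p)$. There is a constant $C$ with the following property. Let $\lambda>0$, $\Lambda\geq1$ and
\begin{equation}\label{eq:r}
r=C\Big\{\app(\lambda)+\lambda+\frac{b_k^2}{\lambda}+\Big(\frac{\Lambda}{k\lambda^{1-s/2}}\Big)^{2/(2+s)}+\frac{\Lambda^2}{k^2\lambda}\Big\}.
\end{equation}
If $r\leq1$, then with probability at least $1-e^{-\Lambda}-e^{-k/4}$,
\[
\exc(\hh_{\lambda,k})+\lambda\nH{\hh_{\lambda,k}}^2\leq2r.
\]
\end{theorem}

For $s=0$ the fourth term of \eqref{eq:r} is the variance term $1/(\lambda k)$ of \citet{LDS}. Their bias term is a supremum over a ball of radius of order $1/\lambda$, which leads to $b_k/\lambda$ in place of $b_k^2/\lambda$.

Suppose now that Assumption~\ref{as:app} holds and that $\mu(s-1)\leq1$. Apart from the bias, the terms of \eqref{eq:r} then balance at
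\begin{equation}\label{eq:ratek}
k^{-1/(2+(2-s)\mu)}.
\end{equation}
This is $k^{-\beta/(1+\beta)}$ for $s=0$. It is $k^{-2\beta/(1+3\beta)}$ in Example~\ref{ex:missing} with a Gaussian kernel.

\begin{remark}[Comparison with bounded targets]
For $|Y|\leq1$ and no variance condition, \citet[Theorem 3.1]{SC11} bound the excess risk of the clipped SVM with a leading variance term $(k\lambda^{p})^{-1/(2-p)}$. They assume an eigenvalue decay $i^{-1/p}$, which is weaker than Assumption~\ref{as:ent}. The fourth term of \eqref{eq:r} is the same expression with $p$ replaced by $1-s/2$, so a heavy tail acts like a larger hypothesis space. Their rate is $k^{-1/\max(2+2p\mu,\,1+\mu)}$. This is the limit of \eqref{eq:ratek} as $s$ increases to $\min\{2(1-p),1+1/\mu\}$. Hence fewer than two moments suffice to approach their exponent, without clipping.
\end{remark}

\begin{proposition}[The clipped loss estimator]\label{prop:clip}
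Let Assumptions~\ref{as:app} and~\ref{as:tail} hold with $s<2$. Let $\varepsilon\in(0,1]$, $R=\sqrt{c_0}\,\varepsilon^{-\mu}$, $M\geq1$, $\Lambda\geq1$ and $L=\Lambda+\log(2|\net|)$. With probability at least $1-e^{-\Lambda}-e^{-k/4}$,
\[
\exc(\widetilde f)\leq C\Big\{\varepsilon+b_kR+\EE(|q_\infty(\Theta)|-M)_++M^{1-s/2}\sqrt{\frac Lk}+\frac{ML}k\Big\}.
\]
\end{proposition}

\subsection{Minimax rates}

Define $a=a(\beta,s,\rho)$ by
\begin{equation}\label{eq:a}
\frac1a=2+(2-s)_+\min\Big\{\mu,\frac1{(s-1)_+}\Big\}+\frac{1+\mu}\rho,
\end{equation}
with $1/0=\infty$ and $1/\infty=0$. An accuracy $\varepsilon$ will require about $\varepsilon^{-1/a}$ observations. The three terms of \eqref{eq:a} are the costs of sampling, of the tail of the target, and of extrapolation.

We say that $K$ has \emph{rank at least three} if the functions $K(\theta_i,\cdot)$ are linearly independent for some $\theta_0,\theta_1,\theta_2\in\sphere$.

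\begin{theorem}[The SVM is minimax for heavy tailed targets]\label{thm:minimax}
Let $K$ be any kernel of rank at least three. Let $0\leq s<2$ and $\mu(s-1)\leq1$. Then
\[
V_n(\beta,s,\rho)\geq c\,n^{-a}\qquad\text{for all }n\geq1.
\]
If moreover Assumption~\ref{as:ent} holds with $s<2(1-p)$, then $V_n(\beta,s,\rho)\leq Cn^{-a}$ for large $n$. This upper bound is attained by the SVM with
\begin{equation}\label{eq:tuning}
\lambda=\varepsilon^{1+2\mu},\qquad k=\big\lfloor\tfrac12n\,\varepsilon^{(1+\mu)/\rho}\big\rfloor,\qquad\varepsilon=n^{-a}.
\end{equation}
\end{theorem}

For $s=0$ and $\rho=\infty$ we get $a=\beta/(1+\beta)$. So without a tail condition the exponent of \citet{LDS} cannot be improved, even when $\rkhs$ has dimension three. For finite $\rho$, their decomposition gives $1/a=(2+2\mu)(1+1/\rho)$. The true cost of extrapolation is half of the term $(2+2\mu)/\rho$ in this expression.

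\begin{theorem}[The Gaussian kernel]\label{thm:gauss}
Let $K$ be a Gaussian kernel. For all $\beta\in(0,1]$, $s\geq0$ and $\rho\in(0,\infty]$,
\[
c\,n^{-a}\leq V_n(\beta,s,\rho)\leq n^{-a+o(1)}.
\]
For $s\geq2$, the lower bound already holds over the distributions with $|Y|\leq1$.
\end{theorem}

When $\beta<1$, the exponent $a$ increases strictly on $0\leq s\leq2$ and is constant afterwards. Two moments are thus exactly what is needed to learn as fast as with a bounded target.

\begin{remark}[Scope]\label{rem:scope}
The tuning \eqref{eq:tuning} uses $\beta$, $s$ and $\rho$, and we do not study adaptation. For the Gaussian kernel, the SVM attains the minimax exponent whenever $\beta\geq1/3$ or $\mu(s-1)\leq1$. In the remaining case our upper bound uses the clipped loss estimator, and we make no claim about the SVM.

The distributions in the lower bounds are strongly heteroscedastic, and their risk is nearly flat in rare directions. Some such feature is needed. Indeed, the proof of Lemma~\ref{lem:var} uses only the tail of a conditional quantile of $|Y|$ given $X$. For a bounded signal plus independent noise this quantile is bounded. In that model Theorem~\ref{thm:oracle} holds for every $s<2(1-p)$, even if the noise has no moment.
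\end{remark}

\section{Case study on a fixed distribution}\label{sec:fixed}

For $\beta<1$, the lower bound of Theorem~\ref{thm:minimax} uses quantile functions whose supremum grows with $n$. For one given distribution, $q_\infty$ is continuous and hence bounded. With a Gaussian kernel, Proposition~\ref{prop:clip} with $s=0$ and $M=\log n$ then gives the exponent $a(\beta,2,\rho)$, with no tail condition.

One might hope that the SVM, well tuned, does the same on each given distribution. It does not. We show this with the maximum norm and Gaussian kernels, as in the experiments of \citet{LDS}, who tune both the penalty and the bandwidth. Write $\hh_{\lambda,\sigma,k}$ for the SVM with kernel $K_\sigma$.

\begin{theorem}[No tuning removes the price]\label{thm:fixed}
Let $d\geq4$, let $\|\cdot\|$ be the maximum norm, and fix $0<\sigma_0\leq\sigma_1<\infty$. Let $\beta\in(0,1)$ and $0\leq s<2$ with $\mu(s-1)<1$, and set
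\[
a=a(\beta,s,\infty)=\frac1{2+(2-s)\mu}<\frac12.
\]
Let $k=k(n)<n$ tend to infinity and let $\omega_n>0$ tend to zero. There is a distribution in the class $\cls(\beta,s,\infty)$ of the kernel $K_{\sigma_0}$, with
\[
X\in[0,\infty)^d,\qquad Y\geq0,\qquad \EE\,Y^s\leq1,\qquad 0\leq q_\infty\leq1,
\]
such that, for infinitely many $n$,
\[
\PP\Big(\inf_{\lambda>0,\ 0<\sigma\leq\sigma_1}\exc(\hh_{\lambda,\sigma,k})\geq\omega_nk^{-a}\Big)\geq\frac13.
\]
\end{theorem}

The infimum is inside the probability, so the theorem covers every data driven choice of $(\lambda,\sigma)$, including cross-validation. It is sharp, since Theorem~\ref{thm:oracle} gives $O_\PP(k^{-a})$ for this distribution. On the same distribution, Proposition~\ref{prop:clip} with $M=1$ and $\varepsilon=k^{-1/2}$ gives
\[
\exc(\widetilde f)=O_\PP\big(k^{-1/2}(\log k)^{(d+1)/2}\big).
\]
In particular, for $s=0$, the exponent $\beta/(1+\beta)$ of \citet{LDS} is the true exponent of their algorithm on a problem that can be learned at a nearly parametric rate.

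The construction sets two features against each other. The first is a small but steep step in $q_\infty$, which can be fitted only with a large norm, whatever the bandwidth. The second is a rare direction where $Y$ is either $0$ or very large, and where the risk is nearly flat between these two values. A penalty small enough to fit the step lets the SVM follow the sampling noise in the rare direction, up to the large value of $Y$. We repeat this at infinitely many scales, as is usual for individual lower rates \citep{AGK}.

\appendix

\section{Proofs of the results in Section~\ref{sec:stats}}

\subsection{Proof of Lemma~\ref{lem:var}}

Let $U(x)=\min\{u\geq0:\PP(|Y|>u\mid X=x)\leq\tau_0/2\}$. We have $F_x(u)-\tau\geq\tau_0/2$ for $u\geq U(x)$, and $F_x(u)-\tau\leq-\tau_0/2$ for $u<-U(x)$. By \eqref{eq:inner},
\[
C_x(z)-C_x(q(x))\geq C_x(z)-C_x([z]_{U(x)})\geq\frac{\tau_0}2(|z|-U(x))_+.
\]
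So the function $O=(|f|-U)_++(|f'|-U)_+$ satisfies $\EE_tO(X)\leq2\tau_0^{-1}(\exc_t(f)+\exc_t(f'))$.

If $U(x)>u$, then $\PP(|Y|>u\mid X=x)>\tau_0/2$. Markov's inequality gives $\PP_t(U(X)>u)\leq2c_0\tau_0^{-1}u^{-s}$. Since $s<2$,
\[
\EE_t\min(\eta,2U(X))^2=\int_0^\eta2u\,\PP_t(U(X)>u/2)\,du\leq C\eta^{2-s}.
\]
Finally, $|f-f'|\leq\min(\eta,2U+O)\leq\min(\eta,2U)+\min(\eta,O)$. Hence
\[
(f-f')^2\leq2\min(\eta,2U)^2+2\eta\,O,
\]
and we take expectations.\qed

\subsection{Reduction to an independent sample}\label{app:red}

Let $T$ be the $(k+1)$-th largest covariate norm, and let $\bar F(t)=\PP(\|X\|\geq t)$. Given $T=t$ and the set of the $k$ retained indices, the retained observations are independent with law $\PP_t$. The variable $\bar F(T)$ is the $(k+1)$-th smallest of $n$ independent uniform variables. If $2k<n$, Chernoff's bound gives
\[
\PP(\bar F(T)>2k/n)=\PP(\mathrm{Bin}(n,2k/n)\leq k)\leq e^{-k/4},
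\]
and otherwise the left-hand side is zero.

It therefore suffices to prove Theorem~\ref{thm:oracle} and Proposition~\ref{prop:clip}, with probability $1-e^{-\Lambda}$, for an independent sample of size $k$ from $\PP_t$, where $t$ is fixed and $b(t)\leq b_k<\infty$. In this situation,
\begin{equation}\label{eq:transfer}
|\exc_t([h]_M)-\exc([h]_M)|\leq b_k(2+\nH h),\qquad h\in\rkhs,\quad0<M\leq\infty.
\end{equation}
Set $Z(f)=\widehat\risk_k(f)-\risk_t(f)$. Let $f,f'$ be fixed bounded functions on $\sphere$ with $\|f-f'\|_\infty\leq\eta$, and let $y>0$. The loss is $1$-Lipschitz, so Bernstein's inequality and Lemma~\ref{lem:var} show that, with probability at least $1-2e^{-y}$,
\begin{equation}\label{eq:bern}
|Z(f)-Z(f')|\leq C_1\Big\{\sqrt{\frac{\eta^{2-s}y}k}+\sqrt{\frac{\eta\,(\exc_t(f)+\exc_t(f'))\,y}k}+\frac{\eta y}k\Big\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:oracle}}

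We use the standard device of localizing by convexity, as in \citet{CLL}. We then chain in the supremum norm, applying Lemma~\ref{lem:var} separately at each scale. The constants $C_1,C_2,C_3$ do not depend on the constant $C\geq9$ of \eqref{eq:r}, which is chosen last.

\emph{Step 1: localization.} Set $\Gamma(h)=\exc_t(h)+\lambda\nH h^2$ and $\mathcal G=\{h\in\rkhs:\Gamma(h)\leq r\}$. Every $h\in\mathcal G$ satisfies $\exc_t(h)\leq r$ and $\nH h\leq R:=\sqrt{r/\lambda}$. Note that $R\geq1$.

Let $h_0$ attain $\app(\lambda)$. We have $2b_k\leq\lambda+b_k^2/\lambda$ and $b_k\nH{h_0}\leq\app(\lambda)+b_k^2/(4\lambda)$. So \eqref{eq:transfer} gives
\[
\Gamma(h_0)\leq2\app(\lambda)+\lambda+2b_k^2/\lambda\leq r/2.
\]
We show below that, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:dev}
|Z(h)-Z(h_0)|\leq r/4\qquad\text{for all }h\in\mathcal G.
\end{equation}
Assume \eqref{eq:dev}, and suppose that $\Gamma(\hh_{\lambda,k})>r$. By continuity, some $h$ on the segment from $h_0$ to $\hh_{\lambda,k}$ has $\Gamma(h)=r$. The SVM objective is $\Gamma+Z+\risk_t^*$. By convexity it is no larger at $h$ than at $h_0$. Hence
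\[
r/2\leq\Gamma(h)-\Gamma(h_0)\leq Z(h_0)-Z(h),
\]
which contradicts \eqref{eq:dev}. Thus $\hh_{\lambda,k}\in\mathcal G$, and \eqref{eq:transfer} yields
\[
\exc(\hh_{\lambda,k})+\lambda\nH{\hh_{\lambda,k}}^2\leq r+3b_kR\leq r+3r/\sqrt C\leq2r.
\]

\emph{Step 2: chaining.} Let $\eta_j=2^{1-j}R$, and let $J$ be the first index with $\eta_J\leq r/16$. Then $J\geq1$, and $\eta_j>r/32$ for $j\leq J$. Put $\net_0=\{h_0\}$, which is an $\eta_0$-net of $\mathcal G$ for $\|\cdot\|_\infty$. For $1\leq j\leq J$, Assumption~\ref{as:ent} provides an $\eta_j$-net $\net_j\subset\mathcal G$ with $\log|\net_j|\leq c_K4^{pj}$.

Apply \eqref{eq:bern} to each pair $(h,h')\in\net_j\times\net_{j-1}$ with $\|h-h'\|_\infty\leq3\eta_j$, taking
\[
y=\Lambda+j+1+2c_K4^{pj}\leq C_2\Lambda4^{pj}.
\]
The failure probabilities sum to at most $\sum_{j\geq1}2e^{-\Lambda-j-1}\leq e^{-\Lambda}$. Outside these failures, every such pair satisfies
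\[
\frac{|Z(h)-Z(h')|}r\leq C_3(u_j+\sqrt{v_j}+v_j),\qquad
u_j^2=\frac{\eta_j^{2-s}4^{pj}\Lambda}{kr^2},\quad v_j=\frac{\eta_j4^{pj}\Lambda}{kr}.
\]
Join $h\in\mathcal G$ to $h_0$ through its nearest points in $\net_J,\dots,\net_0$. The step from $h$ to $\net_J$ changes $Z$ by at most $2\eta_J\leq r/8$. So \eqref{eq:dev} follows if
\begin{equation}\label{eq:sum}
C_3\sum_{j=1}^J(u_j+\sqrt{v_j}+v_j)\leq\frac18.
\end{equation}

\emph{Step 3: summation.} We have $u_j=u_02^{-j(1-s/2-p)}$, where $1-s/2-p>0$. By \eqref{eq:r},
\[
u_0^2\leq\frac{4\Lambda}{k\lambda^{1-s/2}r^{1+s/2}}\leq\frac4C.
\]
If $s\leq1$, then $v_j=u_j^2\,r\,\eta_j^{s-1}\leq32\,r^su_j^2\leq32u_j^2$ for $j\leq J$. If $s>1$, then $p<1/2$ and
\[
v_j=v_02^{-j(1-2p)},\qquad v_0=\frac{2\Lambda}{k\sqrt{\lambda r}}\leq\frac2{\sqrt C}.
\]
In both cases the sum in \eqref{eq:sum} is bounded by convergent geometric series whose first terms tend to zero as $C\to\infty$. So \eqref{eq:sum} holds for large $C$.\qed

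\subsection{Proof of Proposition~\ref{prop:clip}}

Let $h_0$ attain $\app(\varepsilon^{1+2\mu})\leq c_0\varepsilon$. Then $\exc(h_0)\leq c_0\varepsilon$ and $\nH{h_0}\leq R$. Choose $h_1\in\net$ with $\|h_1-h_0\|_\infty\leq1/k$, and set $f_0=[h_1]_M$.

Fix $\theta\in\sphere$, and let $\varphi(z)$ be the excess conditional risk of the value $z$ given $\Theta=\theta$. This function is convex, $1$-Lipschitz, nonnegative and zero at $q_\infty(\theta)$. Either $[z]_M$ lies between $z$ and $q_\infty(\theta)$, or it equals $[q_\infty(\theta)]_M$. In both cases $\varphi([z]_M)\leq\varphi(z)+(|q_\infty(\theta)|-M)_+$. Therefore
\begin{equation}\label{eq:f0}
\exc(f_0)\leq c_0\varepsilon+1/k+\EE(|q_\infty(\Theta)|-M)_+.
\end{equation}
Apply \eqref{eq:bern} to the pairs $([h]_M,f_0)$, $h\in\net$, with $\eta=2M$ and $y=L$. With probability at least $1-e^{-\Lambda}$,
\[
\exc_t(\widetilde f)-\exc_t(f_0)\leq Z(f_0)-Z(\widetilde f)
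\leq\frac{\exc_t(\widetilde f)+\exc_t(f_0)}2+C\Big\{M^{1-s/2}\sqrt{\frac Lk}+\frac{ML}k\Big\}.
\]
Rearranging and using \eqref{eq:transfer} and \eqref{eq:f0} gives the result.\qed

\subsection{Upper bounds in Theorems~\ref{thm:minimax} and~\ref{thm:gauss}}

Take $\Lambda=2$, and take $\varepsilon$, $\lambda$ and $k$ as in \eqref{eq:tuning}. Then $b_k\leq c_0\varepsilon^{1+\mu}$, and $e^{-2}+e^{-k/4}\leq1/5$ for large $n$.

In Theorem~\ref{thm:minimax} we have $k\asymp\varepsilon^{-2-(2-s)\mu}$. The first three terms of \eqref{eq:r} are $O(\varepsilon)$. For the other two,
\[
k\lambda^{1-s/2}\asymp\varepsilon^{-(2+s)/2},\qquad\frac1{k^2\lambda}\asymp\varepsilon^{3-2\mu(s-1)}\leq\varepsilon.
\]
So $r=O(\varepsilon)$ uniformly over the class, and Theorem~\ref{thm:oracle} applies for large $n$. By Example~\ref{ex:kernels}, this also proves the upper bound of Theorem~\ref{thm:gauss} when $s<2$ and $\mu(s-1)\leq1$.

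Next let $K$ be Gaussian, $1<s<2$ and $\mu(s-1)>1$. Then $k\asymp\varepsilon^{-s/(s-1)}$. By the portmanteau theorem, $\PP(|Y_\infty|>u)\leq c_0u^{-s}$. If $|q_\infty(\theta)|>u$, then $\PP(|Y_\infty|>u\mid\Theta=\theta)\geq\tau_0$. Hence $\PP(|q_\infty(\Theta)|>u)\leq c_0\tau_0^{-1}u^{-s}$, and
\[
\EE(|q_\infty(\Theta)|-M)_+\leq CM^{1-s}.
\]
With $M=\varepsilon^{-1/(s-1)}$, the quantities $M^{1-s}$, $M^{1-s/2}/\sqrt k$, $M/k$ and $b_kR$ are all $O(\varepsilon)$. Moreover $L=O((\log n)^{d+1})$. Proposition~\ref{prop:clip} gives $V_n\leq Cn^{-a}(\log n)^{d+1}$.

Finally, if $s\geq2$, then $\cls(\beta,s,\rho)\subset\cls(\beta,s',\rho)$ for all $s'<2$, and $a(\beta,s',\rho)\to a(\beta,s,\rho)$ as $s'\uparrow2$.\qed

\subsection{Lower bounds in Theorems~\ref{thm:minimax} and~\ref{thm:gauss}}

We use Le Cam's method \citep{Tsy}, with two distributions that differ only above a high threshold, in the manner of \citet{HallWelsh}.

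We need one fact about the space $\rkhs_\sigma$ of the kernel $K_\sigma$. For any $z\in\R^d$, the functions
\[
x\mapsto\sqrt{2^{|\alpha|}/\alpha!}\;\sigma^{-|\alpha|}(x-z)^\alpha K_\sigma(z,x),
\]
indexed by the multi-indices $\alpha$ (of length $|\alpha|$), form an orthonormal basis \citep[Section 4.4]{SC08}. This has the following consequence.
\begin{itemize}
\item[(G)] If $Q$ is a polynomial and $z\in\sphere$, then $Q\,K_\sigma(z,\cdot)\in\rkhs_\sigma$. Its norm is bounded in terms of upper bounds on the degree of $Q$, on its coefficients and on $\sigma$.
\end{itemize}

Set $\varepsilon=n^{-a}$. Let $\nu=\min\{\mu,1/(s-1)_+\}$ if $s<2$, and $\nu=0$ if $s\geq2$. In all cases,
\[
\nu\leq\mu,\qquad\nu(s-1)\leq1,\qquad1/a=2+(2-s)\nu+(1+\mu)/\rho.
\]
Put $\eta=\varepsilon^{\mu-\nu}\in(0,1]$.

\emph{Step 1: three directions.} There are a constant $G\geq1$, distinct points $\theta_0,\theta_1,\theta_2\in\sphere$ and $g\in\rkhs$ such that
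\begin{equation}\label{eq:triple}
g(\theta_0)=0,\quad g(\theta_1)=1,\quad g(\theta_2)=-1,\quad\nH g\leq G/\eta,\quad\nH{K(\theta_1,\cdot)-K(\theta_2,\cdot)}\leq G\eta.
\end{equation}
In Theorem~\ref{thm:minimax} we have $\eta=1$, and this follows from the rank condition.

For the Gaussian kernel, fix $\theta_1\in\sphere$ and let $\theta_0=-\theta_1$. Since $\sphere$ is connected, it contains a point $\theta_2$ with $|\theta_2-\theta_1|=\eta|\theta_1|$. Then $|\theta_2-\theta_0|\geq|\theta_1|$. Take
\[
g(x)=l(x)\,|x-\theta_0|^2K_\sigma(\theta_1,x),
\]
where $l$ is the affine function with gradient parallel to $\theta_2-\theta_1$ that gives $g$ the required values. Its coefficients are $O(1/\eta)$, so (G) gives the bound on $\nH g$. The last bound in \eqref{eq:triple} follows from $2-2K_\sigma(\theta_1,\theta_2)\leq2|\theta_1-\theta_2|^2/\sigma^2$.

\emph{Step 2: two distributions.} Fix $\kappa>0$ with $\kappa\leq\min(1/G,\tau_0/2)$ and $32\kappa^2\leq\tau(1-\tau)$. Set
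\[
M=\varepsilon^{-\nu}/G,\qquad w=\varepsilon^{s\nu},\qquad\zeta=\kappa\,\varepsilon^{1-\nu(s-1)},\qquad\pi=\varepsilon^{(1+\mu)/\rho}.
\]
Then $\zeta\leq\tau_0/2$ and $\Delta:=w\zeta M=\kappa\varepsilon/G$. If $s\geq2$, then $M\leq1$.

Define two laws $Q^\pm$ on $\sphere\times\R$. They give mass $1-w$ to $(\theta_0,0)$, and mass $w/2$ to each of the directions $\theta_1$ and $\theta_2$. In direction $\theta_i$, $i=1,2$, the target is $M$ with probability $1-\tau\pm\zeta g(\theta_i)$, and $-M$ otherwise. By \eqref{eq:inner}, the conditional risk there has slope $\mp\zeta g(\theta_i)$ on $(-M,M)$. So $\pm Mg$ is a continuous quantile function for $Q^\pm$, and both laws have minimal risk $-\Delta$.

Under $P^\pm$, let $\|X\|$ be unit Pareto. Given $\|X\|$, let $(\theta(X),Y)$ have law $Q^\pm$ if $\|X\|\geq1/\pi$, and law $Q^+$ otherwise.

\emph{Step 3: both belong to the class.} Assumption~\ref{as:rv} is immediate. Assumption~\ref{as:tail} holds because $w\leq M^{-s}$. Comparing with the functions $0$ and $\pm Mg$, and using $M\nH g\leq\varepsilon^{-\mu}$, we get
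\[
\app(\lambda)\leq\min(\varepsilon,\lambda\varepsilon^{-2\mu})\leq\varepsilon^{1-\beta}(\lambda\varepsilon^{-2\mu})^\beta=\lambda^\beta.
\]
It remains to bound the bias. We have $\risk_t^*=-\Delta$ for all $t$. Under $P^+$, $b$ vanishes identically. Under $P^-$, it vanishes for $t\geq1/\pi$, and identically if $\rho=\infty$. For the other values of $t$, the law of $(\theta(X),Y)$ under $\PP_t$ is a mixture of $Q^+$ and $Q^-$. Since $\ell(M,z)-\ell(-M,z)=-[z]_M$, the risks of $f=[h]_{M'}$ under these two laws differ by
\[
w\zeta\,\big|[f(\theta_1)]_M-[f(\theta_2)]_M\big|\leq w\zeta\,G\eta\nH h\leq\varepsilon^{1+\mu}\nH h.
\]
Thus $b(t)\leq\pi^\rho\leq\PP(\|X\|\geq t)^\rho$ for $t<1/\pi$, and Assumption~\ref{as:bias} holds.

\emph{Step 4: testing.} The law of $X$ is the same under $P^+$ and $P^-$. Under $(Q^++Q^-)/2$, the value $0$ minimizes the conditional risk in every direction. So for any integrable $f$, angular or not, and any $t\geq1/\pi$, the two values of $\risk_t(f)$ have a nonnegative sum. It follows that
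\[
\exc_{P^+}(f)+\exc_{P^-}(f)\geq2\Delta.
\]
The Kullback--Leibler divergence between two Bernoulli laws is at most their $\chi^2$ divergence. Hence
\[
n\,\mathrm{KL}(P^+,P^-)\leq\frac{16\,n\pi w\zeta^2}{\tau(1-\tau)}=\frac{16\kappa^2\,n\varepsilon^{1/a}}{\tau(1-\tau)}\leq\frac12.
\]
By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. For any learning rule, $\exc(\widehat f)\geq\Delta$ therefore holds with probability at least $1/4$ under one of them. This gives $V_n\geq\Delta=(\kappa/G)n^{-a}$.\qed

\section{Proof of the result in Section~\ref{sec:fixed}}

We write $\|\cdot\|_\sigma$ for the norm of $\rkhs_\sigma$. Let $\|X\|$ be unit Pareto and independent of $(\theta(X),Y)$. The law $\Phi$ of this pair is constructed below. Then $b\equiv0$, and the $k$ retained pairs $(\theta(X_{(i)}),Y_{(i)})$ are independent with law $\Phi$.

\emph{Step 1: the atoms.} For $\xi\in[0,1]$ and $v\in[0,1]^2$, set
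\[
z(\xi,v)=(\xi,v_1,v_2,0,\dots,0,1)\in\sphere,
\]
and call $\xi$ the \emph{height} of this point. The law $\Phi$ is built in stages $j\geq1$. Stage $j$ has an integer parameter $N_j\geq4^j$ and positive parameters $m_j,w_j,\zeta_j,M_j$. Let $\xi_j=4^{-j}$ and $\mathcal V_j=\{1/N_j,2/N_j,\dots,1\}^2$. The stage has three parts.
\begin{itemize}
\item A \emph{lower grid}: mass $m_j$ spread uniformly on the points $z(\xi_j,v)$, $v\in\mathcal V_j$, with $Y=0$.
\item An \emph{upper grid}: mass $m_j$ spread uniformly on the points $z(\xi_j+1/N_j,v)$, $v\in\mathcal V_j$, with $Y=2^{-j}\exp(-|v|^2/\sigma_0^2)$. These values are at least $y_j:=2^{-j}\exp(-2/\sigma_0^2)$.
\item A \emph{noisy point} $o_j=z(3\xi_j,0)$ of mass $w_j$, where $Y=0$ with probability $\tau+\zeta_j$ and $Y=M_j$ otherwise.
\end{itemize}
The remaining mass is put at the \emph{base point} $z(0,0)$, with $Y=0$.

The conditional quantile equals $Y$ on the upper grids and $0$ at all other atoms. The atoms accumulate only at height zero, where we set the quantile to $0$. This defines a continuous function on a closed set. By Tietze's theorem it extends to a continuous $q_\infty:\sphere\to[0,1]$, so Assumption~\ref{as:rv} holds.

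\emph{Step 2: the step is expensive at every bandwidth.} Let $D_j(h)$ be the mean of $h$ on the upper grid of stage $j$ minus its mean on the lower grid. Put $\eta=1/N_j$. The squared norm of the linear form $D_j$ on $\rkhs_\sigma$ is
\[
2\big(1-e^{-\eta^2/\sigma^2}\big)\,\eta^4\sum_{v,v'\in\mathcal V_j}e^{-|v-v'|^2/\sigma^2}
\leq2\min\Big(1,\frac{\eta^2}{\sigma^2}\Big)(\eta+2\sigma)^2\leq18\eta^2.
\]
Here we used $\sum_{i\in\mathbb Z}\exp(-i^2\eta^2/\sigma^2)\leq1+2\sigma/\eta$. Consequently,
\begin{equation}\label{eq:step}
|D_j(h)|\leq5\|h\|_\sigma/N_j\qquad\text{for all }\sigma>0\text{ and }h\in\rkhs_\sigma.
\end{equation}

\emph{Step 3: interpolants.} Suppose that the stages before $j$ are fixed. Let $\mathcal Z_j$ be the finite set formed by their atoms, the base point and $o_j$. There is a number $B_j\geq1$, which does not depend on the parameters of stage $j$, with the following properties.
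\begin{itemize}
\item[(i)] For each $\sigma\leq\sigma_1$, some $f_{j,\sigma}$ with $\|f_{j,\sigma}\|_\sigma\leq B_j$ equals $q_\infty$ on $\mathcal Z_j$.
\item[(ii)] For each $\sigma\leq\sigma_1$, some $g_{j,\sigma}$ with $\|g_{j,\sigma}\|_\sigma\leq B_j$ equals $1$ at $o_j$, and $0$ at the base point and at all other atoms of stages $1,\dots,j$.
\item[(iii)] Some $h_j$ with $\|h_j\|_{\sigma_0}\leq B_jN_j$ equals $q_\infty$ at the base point and at all atoms of stages $1,\dots,j$.
\end{itemize}
All three follow from (G). For (i), take
\[
f_{j,\sigma}(x)=\sum_{z\in\mathcal Z_j}q_\infty(z)K_\sigma(z,x)\prod_{z'\in\mathcal Z_j\setminus\{z\}}\frac{|x-z'|^2}{|z-z'|^2}.
\]
For (ii), let $\Xi$ be the set formed by $0$ and the $3j$ heights of stages $1,\dots,j$, and take
\[
g_{j,\sigma}(x)=K_\sigma(o_j,x)\prod_{\xi\in\Xi\setminus\{3\xi_j\}}\frac{x_1-\xi}{3\xi_j-\xi}.
\]
Each denominator is at least $\xi_j$ in absolute value. For (iii), take $h_j(x)=Q(x_1)K_{\sigma_0}(z(0,0),x)$. Here $Q$ is the Lagrange polynomial with nodes $\Xi$ that equals $2^{-i}\exp(\xi^2/\sigma_0^2)$ at $\xi=\xi_i+1/N_i$, for $i\leq j$, and $0$ at the other nodes. One pair of nodes is at distance $1/N_j$. All other distances between nodes are bounded below independently of $N_j$. So the coefficients of $Q$ are $O(N_j)$.

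Enlarging $B_j$ if necessary, we assume that $B_j\geq B_{j-1}N_{j-1}$ for $j\geq2$.

\emph{Step 4: the parameters.} Set $L_j=2500B_j^2/y_j$. Choose $\kappa_j>0$ such that
\begin{equation}\label{eq:kappa}
\kappa_j\leq\frac{(2B_jL_j)^{-1/\mu}}{8B_j}\qquad\text{and, if }j\geq2,\qquad\kappa_j\leq\frac{\kappa_{j-1}}{400\,k_{j-1}}.
\end{equation}
For an integer $n_j$ to be chosen, set $k_j=k(n_j)$, $\varepsilon_j=k_j^{-a}$ and
\[
M_j=\varepsilon_j^{-\mu},\quad w_j=\kappa_j^2M_j^{-s},\quad
\gamma_j=\sqrt{\frac{\tau(1-\tau)w_j}{k_j}},\quad
\zeta_j=\frac{\gamma_j}{10w_j},\quad m_j=\gamma_jM_j,\quad N_j=\lceil L_jM_j\rceil.
\]
From $k_j=\varepsilon_j^{-2-(2-s)\mu}$ we obtain
\[
m_j=\kappa_j\sqrt{\tau(1-\tau)}\;\varepsilon_j,\qquad k_jw_j=\kappa_j^2\,\varepsilon_j^{-2(1-\mu(s-1))}.
\]
As $n_j\to\infty$, the quantities $N_j$, $k_jm_j$ and $k_jw_j$ tend to infinity, and $\zeta_j\to0$.

Consider a sample of size $k_j$ from $\Phi$. For $i\leq j$, let
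\[
S_i=\frac{(1-\tau)\,\#\{\text{observations equal to }(o_i,0)\}-\tau\,\#\{\text{observations equal to }(o_i,M_i)\}}{k_j}.
\]
The contribution of $o_i$ to $\widehat\risk_{k_j}(h)$ is a convex function of $h(o_i)$ that vanishes at $0$. It is nonincreasing on $(-\infty,0]$, has slope $S_i$ on $(0,M_i)$, and is nondecreasing on $[M_i,\infty)$. Consider the following events.
\begin{itemize}
\item[(E1)] $S_i\geq0$ for all $i<j$.
\item[(E2)] At most $3m_jk_j$ observations fall on the two grids of stage $j$.
\item[(E3)] $-3\gamma_j\leq S_j\leq-\gamma_j/10$.
\end{itemize}
Their joint probability does not depend on the later stages. Since $\EE S_i=w_i\zeta_i>0$, the law of large numbers shows that (E1) has probability tending to one as $n_j\to\infty$. So has (E2), because the count in question is binomial with mean $2m_jk_j\to\infty$.

The variable $S_j$ has mean $\gamma_j/10$ and variance $\gamma_j^2(1+o(1))$. Its summands are bounded by $1/k_j=o(\gamma_j)$. By Lindeberg's theorem, the probability of (E3) tends to the standard normal measure of $[-3.1,-0.2]$, which exceeds $0.41$.

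Put $c_j=\min(\tau_0y_j/2,1/10)$. We now fix $n_j>n_{j-1}$ so large that $N_j\geq4^j$, that $\zeta_j<1-\tau$, that (E1)--(E3) hold together with probability at least $0.4$, and that
\begin{equation}\label{eq:omega}
\omega_{n_j}k_j^{-a}\leq c_jm_j.
\end{equation}
The last requirement can be met because $c_jm_jk_j^{a}$ does not depend on $n_j$. This completes the inductive construction.

\emph{Step 5: the distribution belongs to the class.} Stage $j$ has mass $2m_j+w_j\leq2\kappa_j$, and it contributes at most $2\kappa_j$ to $\EE\,Y^s$. By \eqref{eq:kappa}, the stages from $j$ on have total mass at most $4\kappa_j\leq1/2$. So $\Phi$ is a probability measure and $\EE\,Y^s\leq1$, which implies Assumption~\ref{as:tail}.

For Assumption~\ref{as:app}, set $h_0=0$ and consider the following functions of $\rkhs_{\sigma_0}$, listed with upper bounds on their norms:
\[
\begin{array}{cccccc}
h_0,&f_{1,\sigma_0},&h_1,&f_{2,\sigma_0},&h_2,&\dots\\
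1,&B_1,&B_1N_1,&B_2,&B_2N_2,&\dots
\end{array}
\]
These bounds are nondecreasing and tend to infinity. We use $\exc(h)\leq\EE|h(\Theta)-q_\infty(\Theta)|$, together with \eqref{eq:kappa}, $\varepsilon_j\geq1/k_j$ and $N_j\leq2L_jM_j$. This gives
\begin{align*}
\exc(h_{j-1})&\leq2B_j\cdot4\kappa_j\leq B_j^{-1/\mu},\\
\exc(f_{j,\sigma_0})&\leq2B_j(2m_j+4\kappa_{j+1})\leq4B_j\kappa_j\varepsilon_j\leq(B_jN_j)^{-1/\mu}.
\end{align*}
In other words, the excess risk of each function is at most the next norm bound to the power $-1/\mu$.

Given $\lambda\leq1$, take the last function in the list whose norm bound is at most $\lambda^{-\beta\mu}$. Its excess risk is at most $\lambda^\beta$, and its penalty is at most $\lambda^{1-2\beta\mu}=\lambda^\beta$. For $\lambda>1$, we have $\app(\lambda)\leq\exc(0)\leq1$. So $\app(\lambda)\leq2\lambda^\beta$ for all $\lambda>0$.

\emph{Step 6: the SVM fails at sample size $n_j$.} The stages after $j$ have mass at most $4\kappa_{j+1}\leq1/(100k_j)$. Hence, with probability at least $0.39$, the events (E1)--(E3) hold and no retained observation comes from these stages. We work on this event and drop the index $j$.

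Suppose that $\hh=\hh_{\lambda,\sigma,k}$ satisfies $\exc(\hh)<cm$ for some $\lambda>0$ and $\sigma\leq\sigma_1$. On the grids the target is deterministic, so the excess conditional risk there is at least $\tau_0|\hh-q_\infty|$. Since $c\leq\tau_0y/2$, this gives $D(\hh)\geq y/2$. By \eqref{eq:step},
\begin{equation}\label{eq:big}
\|\hh\|_\sigma\geq yN/10\geq250B^2M.
\end{equation}
Also $\hh(o)<M$. Otherwise the noisy point alone would contribute at least $w\zeta M=m/10$ to the excess risk.

We first compare $\hh$ with the function $f_\sigma$ of (i). By (E1), $f_\sigma$ minimizes the empirical risk separately at the base point and at each atom of the earlier stages. On the two grids of the current stage, each observation contributes at most $(1+B)/k$ to $\widehat\risk_k(f_\sigma)-\widehat\risk_k(\hh)$. By (E2), these contributions sum to at most $6Bm$. By (E3), the noisy point contributes at most $3\gamma M=3m$. The optimality of $\hh$ thus gives
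\[
\lambda\big(\|\hh\|_\sigma^2-B^2\big)\leq9Bm.
\]
Since $\|\hh\|_\sigma\geq2B$ by \eqref{eq:big}, it follows that
\begin{equation}\label{eq:small}
\lambda\|\hh\|_\sigma^2\leq12Bm.
\end{equation}

We next move $\hh$ in the direction of the function $g_\sigma$ of (ii). This changes the empirical risk only at $o$. As $\hh(o)<M$, the right derivative of the empirical risk in this direction is at most $S\leq-\gamma/10$. The right derivative of the whole objective is nonnegative, so
\[
\gamma/10\leq2\lambda\langle\hh,g_\sigma\rangle_\sigma\leq2\lambda B\|\hh\|_\sigma.
\]
Combining this with \eqref{eq:small} gives $\|\hh\|_\sigma\leq240B^2m/\gamma=240B^2M$, which contradicts \eqref{eq:big}.

So on this event $\exc(\hh_{\lambda,\sigma,k_j})\geq c_jm_j$ for all $\lambda>0$ and $\sigma\leq\sigma_1$. By \eqref{eq:omega}, the conclusion of Theorem~\ref{thm:fixed} holds at $n=n_j$ for every $j$.\qed

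\end{document}
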